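\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\LE}{\textup{LE-}\ensuremath{\mathcal{ALC}}}
\newcommand{\mis}{\mathrm{mis}}
\newcommand{\runin}[1]{\par\smallskip\noindent\textit{#1}\ \ }

\title{Typical Models and Almost Certain Answers\\ in Lattice-based Description Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The description logic \LE{} is interpreted over enriched formal contexts, whose concept lattices need not be distributive. Its certain answers are those true in every model. In this paper, we ask what is true in most models, counting labelled structures with $N$ individuals. With one modal role, almost all enriched formal contexts have a non-distributive concept lattice. With two or more, almost all have a Boolean one. For the usual two roles and even $N$, the non-distributive proportion is $2^{-N+o(N)}$. We give two applications, both for at least two modal roles and even $N$. If a knowledge base has a finite model, then almost all its models are classical apart from boundedly many individuals. If an ABox is classically satisfiable and no concept involved has a modal operator, then the almost certain answers to membership and subsumption queries are the classical certain answers.
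\end{abstract}

\section{Introduction}
A knowledge base in description logic usually has many models, and an answer to a query is certain when all of them support it. The lattice-based description logic \LE{} \cite{berg} takes its models from Formal Concept Analysis \cite{GW}. They are \emph{enriched formal contexts}: a relation $I$ between objects and features, together with \emph{modal roles} that must be compatible with $I$. Kripke frames are a special case, and the purpose of the other models is to let distributivity fail.

In \cite{MW}, Manoorkar and Wang developed query answering for \LE{} with two modal roles, $R_\Box$ and $R_\Diamond$. Their example is a knowledge base about movies that has only non-distributive models. This suggests a question which seems not to have been asked. \emph{Among the finite structures over which certain answers range, how many are non-distributive, and what does a typical model of such a knowledge base look like?}

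In this paper, we show that the answer changes between one modal role and two. Consider all enriched formal contexts with $r$ modal roles on $N$ labelled individuals.
\begin{itemize}
\item For $r=1$, almost all have a non-distributive concept lattice (Theorem~\ref{th:one}).
\item For $r\ge2$, almost all have a Boolean concept lattice (Corollary~\ref{cor:all}). This remains true if the numbers of objects and features are prescribed and polynomially related (Theorem~\ref{th:rect}).
\item For $r\ge2$ and $N=2n$, almost all are Kripke frames, and the non-distributive proportion is $\max\{4^{1-r},(5/8)^{2r}\}^{n+o(n)}$ (Theorem~\ref{th:two}).
\end{itemize}
The main tool is a trade-off between $I$ and a role. On objects $A$ and features $X$ there are $2^{|A||X|}$ relations $I$. We prove that there are only $2^{|A||X|+O(N\log^3N)}$ pairs $(I,R)$ with $R$ compatible with $I$, although a single $I$ can admit $2^{\min(|A|,|X|)^2}$ relations $R$ (Theorem~\ref{th:count}). Finally, we apply these results to the models of a given knowledge base and to queries over it.

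The closest earlier work counts the concepts of a random context without roles \cite{Sak,random}, or counts the join-preserving endomorphisms of a fixed lattice \cite{QRRV}, which correspond to the compatible relations of a fixed context. Zero--one laws for modal logic \cite{HK} assume Kripke semantics from the start. To our knowledge, contexts and roles have not been counted together. Our notion of almost certain answer follows \cite{GHK,Lib}. Other borrowed ideas are credited where they are used.

\runin{Structure of the paper.} Section~\ref{sec:prelim} recalls \LE{} and translates contexts into graphs. Section~\ref{sec:count} contains the counting results, and Section~\ref{sec:query} applies them to query answering. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:concl} lists open problems.

\section{Preliminaries}\label{sec:prelim}
In this section, we fix notation and prove a bound on the number of concepts. Logarithms are binary, and $[N]=\{1,\dots,N\}$. ``Almost all'' means a proportion tending to $1$. Implicit constants may depend on $r$ and on the other parameters declared fixed.

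\subsection{Enriched formal contexts and \LE}
A \emph{context} is a triple $(A,X,I)$ with $I\subseteq A\times X$, where the disjoint sets $A$ and $X$ consist of \emph{objects} and \emph{features}. Both are called \emph{individuals}. For $B\subseteq A$ and $Y\subseteq X$, put
\[
B^\uparrow=\{x\mid aIx\text{ for all }a\in B\},\qquad Y^\downarrow=\{a\mid aIx\text{ for all }x\in Y\}.
\]
A \emph{concept} is a pair $(B,Y)$ with $B^\uparrow=Y$ and $Y^\downarrow=B$. Its \emph{extent} is $B$ and its \emph{intent} is $Y$. Concepts form a lattice under inclusion of extents. We call a context distributive or Boolean if this lattice is.

A relation $R\subseteq A\times X$ is \emph{compatible} if every row $\{x\mid aRx\}$ is an intent and every column $\{a\mid aRx\}$ is an extent. These are the $I$-compatible relations of \cite{berg,MW}, and the bonds from the context to itself of \cite{GW}. A box role is a compatible relation, and a diamond role is the converse of one. For counting, the two kinds need not be distinguished. So an \emph{enriched context} with $r$ modal roles is a context with an $r$-tuple of compatible relations.

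The concept expressions of \LE{} are built from atomic concepts by $\wedge$, $\vee$, $[R_\Box]$ and $\langle R_\Diamond\rangle$. An \emph{interpretation} is an enriched context together with a concept for each atomic concept and an individual of the right sort for each individual name. The connectives $\wedge$ and $\vee$ denote meet and join. The extent of $[R_\Box](B,Y)$ is $\{a\mid aR_\Box x\text{ for all }x\in Y\}$. The intent of $\langle R_\Diamond\rangle(B,Y)$ is $\{x\mid xR_\Diamond a\text{ for all }a\in B\}$.

An \emph{ABox} is a finite set of terms $aIx$, $aR_\Box x$, $xR_\Diamond a$, $a:C$, $x::C$ and their negations. The last two say that $a$ is in the extent of $C$ and that $x$ is in its intent. A \emph{TBox} is a finite set of equations $C_1\equiv C_2$, and a \emph{knowledge base} consists of an ABox and a TBox. \emph{Membership queries} have the form $a:C$ or $x::C$, and \emph{subsumption queries} have the form $C_1\sqsubseteq C_2$.

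\subsection{Contexts as bipartite graphs}
The \emph{graph} $G$ of a context joins $a\in A$ to $x\in X$ when $aIx$ \emph{fails}. A pair $(B,Y)$ is a concept iff $B\cup Y$ is a maximal independent set of $G$, and we identify the two. For a finite context, let $c=\mis(G)$ be the number of concepts and $b$ the number of compatible relations. A concept is determined by either of its sides, and a relation by its rows or by its columns. Hence
\begin{equation}\label{eq:basic}
c\le 2^{\min(|A|,|X|)},\qquad b\le c^{\min(|A|,|X|)}.
\end{equation}
If every set of objects is an extent, then any choice of intents as rows is compatible, so $b=2^{|A|^2}$.

Passing to an induced subgraph does not increase $\mis$. The \emph{sum} of two contexts is the context whose graph is the disjoint union of their graphs. Its concept lattice is the product of their lattices.

A \emph{Kripke context} is one whose graph is a perfect matching. We call the edges \emph{worlds}. Concepts are then arbitrary sets of worlds, and every relation is compatible. The connectives have their classical meaning, with the complements of the roles as accessibility relations (cf.~\cite{rough}). A \emph{Kripke model} is a model based on a Kripke context.

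Let $\mu$ be the largest number of edges in an induced matching of $G$. The \emph{defect} of a context with $N$ individuals is $s=N-2\mu$. It is the least number of individuals whose removal leaves a Kripke context. The next lemma is a version of the stability theorem of Kahn and Park \cite{KP}; see also \cite{PP}. We include a proof of the explicit form that we need.

\begin{lemma}\label{lem:stab}
Every context with $N$ individuals satisfies $c\le 2^\mu(7/5)^s\le 2^{N/2-s/70}$.
\end{lemma}
\begin{proof}
The second inequality holds because $\log(7/5)<1/2-1/70$. The middle expression equals $(7/5)^N(50/49)^\mu$, and deleting vertices does not increase $\mu$. We use induction on $N$, the case $N=0$ being clear. Deleting an isolated vertex preserves $c$. Deleting an isolated edge halves both $c$ and the bound. So assume that there are neither, and put $\beta=5/7$.

If a vertex $v$ has degree at least $3$, split the maximal independent sets by whether they contain $v$. Those avoiding $v$ are maximal in $G-v$. The others are determined by maximal independent sets of the graph obtained by deleting $v$ and its neighbours. This suffices, as $\beta+\beta^4<1$.

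Now let all degrees be at most $2$. If $v$ is a leaf, each set contains $v$ or its neighbour, which has degree $2$, and $\beta^2+\beta^3<1$. Otherwise all degrees are $2$. Let $v$ have neighbours $v'$ and $v''$, which are not adjacent. Each set contains $v$, or contains $v'$, or contains $v''$ and avoids $v'$. These cases delete $3$, $3$ and $4$ vertices, and $2\beta^3+\beta^4<1$.
\end{proof}

\section{Counting enriched formal contexts}\label{sec:count}
In this section, we first bound the number of compatible relations on average, and then treat $r=1$ and $r\ge2$ separately. Let $E_r(A,X)=\sum_I b^r$ be the number of enriched contexts with $r$ modal roles on given sets $A$ and $X$. Let $E_r(N)$ be its sum over all partitions $[N]=A\sqcup X$.

\subsection{The number of compatible relations}
Fix nonempty, linearly ordered sets $A$ and $X$ with $N$ elements in total. Put $\lambda=\lceil\log N\rceil$ and $t=\lambda^2$. Each of $A$ and $X$ has at most $N^t$ subsets of size at most $t$.

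Given $I$, define the \emph{saving} $\sigma_x$ of a feature $x$ as the largest of $0$ and the integers
\[
|F^\downarrow|-\lambda\,\bigl|F^\downarrow\setminus\{x\}^\downarrow\bigr|,\qquad F\subseteq\{y\mid y<x\},\quad |F|\le t.
\]
Informally, it is the number of bits of the column $x$ of $I$ that can be predicted from a few earlier columns. The saving $\tau_a$ of an object $a$ is defined dually.

The \emph{fingerprint} of an intent consists of its $t$ elements of least saving, with ties broken by the order. If the intent has fewer than $t$ elements, it is its own fingerprint. Fingerprints of extents are defined dually. Confining an independent set by a small fingerprint is an idea of Kleitman and Winston \cite{KW}.

\begin{lemma}\label{lem:saving}
The following statements and their duals hold.
\begin{enumerate}
\item For fixed $Y\subseteq X$ and uniformly random $I$, we have $\mathbb E\,2^{\sum_{x\in Y}\sigma_x}\le(4N^t)^{|Y|}$.
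\item For every $I$ and every $F\subseteq X$ with $|F|=t$, we have $|F^\downarrow|\le\max_{x\in F}\sigma_x$.
\end{enumerate}
\end{lemma}
\begin{proof}
For item 1, condition on the columns of $I$ before $x$. They determine all earlier savings, and $F^\downarrow$ for every set $F$ in the definition of $\sigma_x$. For each such $F$,
\[
\mathbb E\,2^{|F^\downarrow|-\lambda|F^\downarrow\setminus\{x\}^\downarrow|}=(1+2^{-\lambda})^{|F^\downarrow|}\le e.
\]
So the conditional expectation of $2^{\sigma_x}$ is at most $1+eN^t\le4N^t$. Apply this to the elements of $Y$ in decreasing order.

For item 2, let $F=\{x_1<\dots<x_t\}$, let $\sigma$ be the maximum, and put $f_j=|\{x_1,\dots,x_j\}^\downarrow|$. The definition of $\sigma_{x_{j+1}}$ gives $f_j-\lambda(f_j-f_{j+1})\le\sigma$, that is,
\[
f_{j+1}-\sigma\le(1-1/\lambda)(f_j-\sigma).
\]
Hence $f_t-\sigma\le Ne^{-\lambda}<1$. Since $f_t$ and $\sigma$ are integers, $f_t\le\sigma$.
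\end{proof}

The next lemma says that a context can have many compatible relations only if it is itself predictable.

\begin{lemma}\label{lem:trade}
For every $I$, we have $\log b\le tN\log N+\frac12\bigl(\sum_x\sigma_x+\sum_a\tau_a\bigr)$.
\end{lemma}
\begin{proof}
Classify the compatible relations by the fingerprints of all their rows and columns. There are at most $N^{tN}$ classes. Let $R$ be uniformly distributed on one class, and let $F_a$ be the fingerprint of its row $a$.

Order the pairs in $A\times X$ arbitrarily. Let $\eta(a,x)$ be the Shannon entropy of the bit ``$aRx$'' conditional on all earlier bits. By the chain rule, $\sum_{a,x}\eta(a,x)$ is the logarithm of the size of the class. Put $\rho_a=\sum_x\eta(a,x)$ and $\kappa_x=\sum_a\eta(a,x)$. Conditioning does not increase entropy, so $\rho_a$ is at most the entropy of row $a$. This row is an intent containing $F_a$, so it is determined by a subset of $F_a^\downarrow$. Thus $\rho_a\le|F_a^\downarrow|$.

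Suppose that $\eta(a,x)>0$. Then the bit ``$aRx$'' is not constant on the class. Therefore $|F_a|=t$, $x\notin F_a$, and $x$ belongs to some intent with fingerprint $F_a$. By the definition of fingerprints and Lemma~\ref{lem:saving},
\[
\sigma_x\ge\max_{y\in F_a}\sigma_y\ge|F_a^\downarrow|\ge\rho_a.
\]
Dually, $\tau_a\ge\kappa_x$. Summing over the pairs with $\eta(a,x)>0$, we get
\[
2\sum\eta(a,x)\le\sum\eta(a,x)\Bigl(\frac{\rho_a}{\kappa_x}+\frac{\kappa_x}{\rho_a}\Bigr)
\le\sum\eta(a,x)\Bigl(\frac{\sigma_x}{\kappa_x}+\frac{\tau_a}{\rho_a}\Bigr)
\le\sum_x\sigma_x+\sum_a\tau_a.\qedhere
\]
\end{proof}

\begin{theorem}\label{th:count}
Fix $r\ge1$. For $N=|A|+|X|$ and $k=\min(|A|,|X|)$,
\[
\log E_r(A,X)=|A||X|+(r-1)k^2+O(N\log^3N).
\]
Consequently, $\log E_r(N)=rN^2/4+O(N\log^3N)$.
\end{theorem}
\begin{proof}
We may assume that $k=|A|\ge1$. By Lemma~\ref{lem:trade}, the Cauchy--Schwarz inequality and Lemma~\ref{lem:saving}, the average of $b$ over all $I$ is at most $N^{tN}(4N^t)^{N/2}$. Since $b^r\le2^{(r-1)k^2}b$ by \eqref{eq:basic}, the upper bound follows.

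For the lower bound, fix an induced matching between $A$ and $k$ features, and choose the other columns of $I$ freely. This gives $2^{k|X|-k^2}$ contexts, each with $b=2^{k^2}$. The last claim follows by summing over the $2^N$ partitions.
\end{proof}

\subsection{One modal role}
For $r=1$, random contexts and Kripke contexts both attain the leading term of Theorem~\ref{th:count}. The next term decides against the distributive ones. We use the theorem of Kleitman and Rothschild \cite{KR} that there are $2^{\ell^2/4+O(\ell)}$ partial orders on $\ell$ labelled points. The passage from bonds to orders on two copies of a poset is known from work on mergings; see \cite{Muh}.

\begin{theorem}\label{th:one}
The proportion of distributive enriched contexts on $[N]$ with one modal role is at most $2^{-(1/2-o(1))N\log^2N}$.
\end{theorem}
\begin{proof}
We first show that
\begin{equation}\label{eq:onelower}
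\log E_1(N)\ge N^2/4+(1/2-o(1))N\log^2N.
\end{equation}
Take $n=\lfloor N/2\rfloor$ objects, and put $d=\lfloor\log n-3\log\log n\rfloor$. Let $I$ be uniformly random. If $|B|\le d$ and $a\notin B$, then $a\in B^{\uparrow\downarrow}$ with probability at most $(1-2^{-d-1})^n\le\exp(-\frac12\log^3n)$. There are at most $N^{d+1}$ such pairs $(B,a)$. So for almost all $I$, every set of at most $d$ objects is an extent. Dually, every set of at most $d$ features is an intent.

For these $I$, every union of $d$ injections $A\to X$ is compatible. There are at least $(n!)^d$ tuples of injections, and each union comes from at most $d^{dn}$ of them. Thus $\log b\ge(1-o(1))n\log^2n$, which proves \eqref{eq:onelower}.

Now let $(A,X,I,R)$ be distributive. By Birkhoff's representation theorem, its lattice is that of the down-sets of a partial order on some $[k]$. Every join-irreducible concept is generated by an object, and every meet-irreducible one by a feature. For $p\in[k]$, choose an object $a_p$ generating $\{p'\mid p'\le p\}$ and a feature $x_p$ generating $\{p'\mid p'\not\ge p\}$. A down-set $D$ has $a_p$ in its extent iff $p\in D$, and has $x_p$ in its intent iff $p\notin D$. Hence the restriction of $R$ to the chosen individuals determines the rows of the $a_p$. These in turn determine all columns of $R$.

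On $[k]\times\{0,1\}$, order each copy of $[k]$ as before, and put $(p,0)<(p',1)$ iff $a_{p'}Rx_p$ fails. Since rows are intents, the set of such $p$ is a down-set for each $p'$. Since columns are extents, the set of such $p'$ is an up-set for each $p$. So this is a partial order, and there are at most $2^{k^2+O(k)}$ choices for it.

The enriched context is determined by this order, the partition of $[N]$, the list of chosen individuals, and the down-sets generated by the other $N-2k$ individuals. As $k^2+k(N-2k)\le N^2/4$, there are at most $2^{N^2/4+O(N\log N)}$ possibilities. Comparison with \eqref{eq:onelower} completes the proof.
\end{proof}

\subsection{Two or more modal roles}
Let $r\ge2$ and $N=2n$. The number of enriched Kripke contexts on $[2n]$ is
\[
Z=\frac{(2n)!}{n!}\,2^{rn^2}.
\]

\begin{theorem}\label{th:two}
Fix $r\ge2$. Among the enriched contexts on $[2n]$ with $r$ modal roles,
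\begin{enumerate}
\item the proportion that are not Kripke contexts is $(3/4)^{2rn+o(n)}$;
\item the proportion that are not distributive is $\max\{4^{1-r},(5/8)^{2r}\}^{n+o(n)}$.
\end{enumerate}
In particular, $E_r(2n)=(1+o(1))Z$.
\end{theorem}

It suffices to prove both estimates with $Z$ in place of $E_r(2n)$ as the denominator. Throughout the proof, $n$ is large.

\runin{Upper bounds.} Put $\theta=c/2^n$ and $u=\lceil\log^4N\rceil$. Call a context \emph{rich} if $\theta\ge2^{-u}$. By \eqref{eq:basic} and Theorem~\ref{th:count}, the number of enriched contexts that are not rich is at most
\begin{equation}\label{eq:poor}
2^{(r-1)n(n-u)}E_1(2n)\le Z\,2^{-nu+O(n\log^3n)}=Z\,2^{-\omega(n)}.
\end{equation}
For each rich context, fix a largest induced matching $M$, and let $S$ be the set of individuals outside it. By Lemma~\ref{lem:stab}, $|S|=s\le70u$. Call a member of $S$ \emph{heavy} if it has at least $u^2$ neighbours in $M$, and \emph{light} otherwise. Let $h$ be the number of heavy individuals.

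The bound $b\le2^{n^2}\theta^n$ from \eqref{eq:basic} is too weak when $r=2$. We double the exponent of $\theta$ by using rows and columns together.

\begin{lemma}\label{lem:twosided}
Uniformly over rich contexts, $\theta\le(1+1/N)2^{-\lceil h/2\rceil}$ and $b\le2^{n^2+o(n)}\theta^{2n}$.
\end{lemma}
\begin{proof}
Let $M'\subseteq M$ consist of all edges containing a neighbour of a light individual, together with $u^2$ edges containing neighbours of each heavy individual. Let $U$ consist of $S$ and the endpoints of $M'$. Then $|U|=O(u^3)$. Put $w=|M\setminus M'|$, so that $2w=2n-|U|$.

Delete the heavy individuals from $G$. What remains is the disjoint union of $w$ edges and a graph $G_0$ with vertices in $U$. Put $c_0=\mis(G_0)$. Then
\[
c_0\ge2^{|M'|},\qquad c_02^w\le c,\qquad c_02^w\le2^{n-\lceil h/2\rceil},
\]
where the last inequality follows from \eqref{eq:basic}.

Let $Q$ be the set of intersections $J\cap U$, where $J$ ranges over the maximal independent sets of $G$. The sets $J$ with no heavy member give at most $c_0$ elements of $Q$. For the others, fix $J\cap S$ and consider an edge of $M$. If neither endpoint has a neighbour in $J\cap S$, then $J$ contains exactly one endpoint. Otherwise, $J$ contains exactly those endpoints that have no such neighbour. A heavy member of $J$ therefore leaves no choice on at least $u^2$ edges of $M'$. Hence
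\[
|Q|\le c_0+2^{s+|M'|-u^2}\le(1+1/N)c_0.
\]
The same description shows that $c\le|Q|2^w$, and the bound on $\theta$ follows.

A compatible relation has $w^2$ entries with neither coordinate in $U$, and at most $|U|^2$ entries with both coordinates in $U$. Its other entries are determined by one element of $Q$ for each of the $2w$ individuals outside $U$. Since $|Q|\le(1+1/N)\theta2^{n-w}$,
\[
b\le2^{w^2+|U|^2}|Q|^{2w}\le e\,2^{|U|^2}\,2^{2nw-w^2}\theta^{2w}\le e\,2^{|U|^2+u|U|}\,2^{n^2}\theta^{2n}.\qedhere
\]
\end{proof}

We next count the rich contexts with given $s$ and $h$. There are $(2n)!/(s!\,\mu!)\le2^{o(n)}(2n)!/n!$ ways to choose $M$ and the sorts of its endpoints. There are $2^{o(n)}$ ways to choose the sorts in $S$, the edges inside $S$, the set of heavy individuals, and the neighbours of the light ones. The neighbours in $M$ of the heavy ones can be chosen in at most $2^{hn}$ ways. By Lemma~\ref{lem:twosided}, the number of rich enriched contexts with given $h$ and with $\theta\le\theta_0$ is therefore at most
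\begin{equation}\label{eq:master}
Z\,2^{o(n)}\Bigl(2^h\min\{\theta_0,2^{-\lceil h/2\rceil}\}^{2r}\Bigr)^n.
\end{equation}
Summing over $h\le70u$ only changes the factor $2^{o(n)}$. For $h\ge1$, the expression in parentheses is at most $4^{1-r}$. For $h=0$, we need the largest possible values of $\theta$. They are known from the study of row spaces of Boolean matrices \cite{Kon}, and we prove the part that we use.

\begin{lemma}\label{lem:gap}
A context on $[2n]$ with $\theta>5/8$ is either a Kripke context, or is distributive and has $\theta=3/4$.
\end{lemma}
\begin{proof}
If some component of $G$ has unequal numbers of objects and features, then \eqref{eq:basic}, applied to each component, gives $\theta\le1/2$. So all components are balanced. If some vertex has degree at least $3$, then splitting on that vertex gives $c\le2^{n-1}+2^{n-3}$, which is also impossible. Hence the components are paths and cycles of even order.

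For paths, and also for cycles, the number $g_j$ of maximal independent sets on $j$ vertices satisfies $g_j=g_{j-2}+g_{j-3}$ for $j\ge6$ \cite{Fur}. For $j=6,7,8$, the values are $5,7,9$ for paths and $5,7,10$ for cycles. By induction, $g_j\le\frac58\,2^{j/2}$ for $j\ge6$. The $4$-cycle satisfies the same bound. Every component contributes a factor of at most $1$ to $\theta$, so none of these components occurs.

This leaves single edges and paths on four vertices. The latter contribute a factor $3/4$ each, so there is at most one. Its lattice is a three-element chain, and a product of chains is distributive.
\end{proof}

Apply \eqref{eq:poor} and \eqref{eq:master} with $\theta_0=3/4$ and with $\theta_0=5/8$. Since $4^{1-r}<(3/4)^{2r}$ for $r\ge2$, this gives both upper bounds in Theorem~\ref{th:two}.

\runin{Lower bounds.} Fix a context on $[2p]$ with $c_0$ concepts. Take its sum with any Kripke context on the remaining $2w=2n-2p$ individuals. We obtain a compatible relation as follows. Use $I$ on the fixed part and any relation on the Kripke part. Then choose an intent of the fixed part for each Kripke object, and an extent of the fixed part for each Kripke feature. So $b\ge2^{w^2}c_0^{2w}$, and we obtain at least $Z(c_0/2^p)^{2rn}2^{-o(n)}$ enriched contexts.

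The path on four vertices has $c_0/2^p=3/4$, which proves item 1. The $6$-cycle has $c_0/2^p=5/8$, and its lattice is the non-distributive lattice $M_3$. This gives one term of the maximum in item 2.

For the other term, start with a Kripke context on $[2n-2]$ with edges $a_ix_i$, where $i\in[n-1]$. Add an object $a_*$ adjacent to the $x_i$ with $i\in S_1$, and a feature $x_*$ adjacent to the $a_i$ with $i\in S_2$. Do not join $a_*$ to $x_*$. Almost all of the $4^{n-1}$ pairs $(S_1,S_2)$ satisfy $|S_1\cap S_2|\ge n/5$, and we use only these.

Write $\Gamma(a)$ for the neighbourhood of $a$. The complements of intents are exactly the unions of sets $\Gamma(a)$. Under inclusion, they form a copy of the concept lattice. For distinct $i,j\in S_1\cap S_2$, the set $\Gamma(a_i)=\{x_i,x_*\}$ is an atom. It lies below $\Gamma(a_*)\cup\Gamma(a_j)$, but below neither of these two sets. So the lattice is not distributive.

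Almost all $K\subseteq[n-1]^2$ have every row and column meeting $S_1\cap S_2$. For such $K$, let $R=\{(a_i,x_j)\mid(i,j)\in[n-1]^2\setminus K\}$. The complement of row $a_i$ is $\bigcup_{j:(i,j)\in K}\Gamma(a_j)$, and the complement of row $a_*$ is $\bigcup_j\Gamma(a_j)$. The columns are symmetric, so $R$ is compatible. This gives
\[
(1-o(1))\,\frac{(2n-2)!}{(n-1)!}\,4^{n-1}\,2^{r(n-1)^2}=Z\,4^{(1-r)n+o(n)}
\]
non-distributive enriched contexts, and completes the proof of Theorem~\ref{th:two}.\qed

\medskip
Taking $\theta_0=2^{-j}$ in \eqref{eq:master}, and using \eqref{eq:poor}, we also get the following tail bound.

\begin{corollary}\label{cor:tail}
For fixed $r\ge2$ and $j\ge1$, at most $Z\,2^{-2(r-1)jn+o(n)}$ enriched contexts on $[2n]$ have $c\le2^{n-j}$.
\end{corollary}

Boolean lattices also dominate when there are many more features than objects, or conversely.

\begin{theorem}\label{th:rect}
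Fix $r\ge2$ and $\alpha\ge1$. Let $|A|=n$ and $|X|=m$, with $n\le m\le n^\alpha$. In all but a proportion $2^{-\Omega(n)}$ of the enriched contexts on $A$ and $X$ with $r$ modal roles, every set of objects is an extent.
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app}.
\end{proof}

\begin{corollary}\label{cor:all}
Fix $r\ge2$. For $N$ of either parity, all but a proportion $2^{-\Omega(N)}$ of the enriched contexts on $[N]$ are Boolean.
\end{corollary}
\begin{proof}
By Theorem~\ref{th:count}, the partitions with a side of size at most $N/3$ contribute a proportion $2^{-\Omega(N^2)}$. Theorem~\ref{th:rect} or its dual applies to the others.
\end{proof}

\section{Query answering over typical models}\label{sec:query}
In this section, we fix a vocabulary with $r\ge2$ modal roles, $d$ atomic concepts and $\nu$ individual names, and we count interpretations on $[2n]$. An enriched context carries at most $2^{dn}(2n)^\nu$ interpretations, and an enriched Kripke context carries $2^{dn}n^\nu$. By Theorem~\ref{th:two}, the proportion of interpretations that are not Kripke interpretations is therefore exponentially small.

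\begin{corollary}
For $r\ge2$, every first-order sentence without individual names holds in almost all or in almost none of the interpretations on $[2n]$.
\end{corollary}
\begin{proof}
Over Kripke interpretations, the sentence translates into a first-order sentence about $n$ worlds with $r$ uniformly random binary relations and $d$ uniformly random unary ones. By the zero--one law of \cite{Fag,Gle}, its probability tends to $0$ or $1$.
\end{proof}

The restriction to even sizes is needed, since being a Kripke context is a first-order property.

A Boolean query is \emph{almost certain} over a knowledge base if it holds in almost all its models on $[2n]$. We call an ABox or a query \emph{modal-free} if its concept expressions use only $\wedge$ and $\vee$. Role assertions are allowed.

\begin{theorem}\label{th:answers}
Let $r\ge2$, and let $\mathcal A$ be a modal-free ABox that has a Kripke model. A modal-free membership or subsumption query is almost certain over $\mathcal A$ iff it holds in every Kripke model of $\mathcal A$.
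\end{theorem}
\begin{proof}
In a Kripke interpretation every name determines a world, and $\neg(aIx)$ says that $a$ and $x$ determine the same one. Let $\approx$ be the equivalence relation on names generated by the terms of this form in $\mathcal A$. Suppose that it has $k$ classes.

In a random Kripke interpretation, equivalent names determine the same world with probability $n^{k-\nu}$. This event is necessary for $\mathcal A$. Conditional on it, distinct classes determine distinct worlds with probability $1-o(1)$. In that case, consider the \emph{table} obtained by restricting the atomic concepts and modal roles to the $k$ named worlds. It is uniformly distributed over a finite set independent of $n$. It decides $\mathcal A$ and all modal-free membership queries.

Every Kripke model $\mathcal M$ of $\mathcal A$ yields a table, by pulling back along the map from classes to worlds of $\mathcal M$. This table satisfies $\mathcal A$; in particular, $aIx\in\mathcal A$ implies $a\not\approx x$. It also agrees with $\mathcal M$ on modal-free membership queries. Hence $\mathcal A$ has probability $\Theta(n^{k-\nu})$. Since non-Kripke interpretations are exponentially rare, almost all models of $\mathcal A$ are Kripke models. This proves the implication from right to left.

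Conversely, if $\mathcal M$ refutes a membership query, then its table occurs in a proportion of models bounded away from $0$. If $\mathcal M$ refutes a subsumption query, then some assignment of truth values to the atomic concepts refutes it. A given unnamed world has this assignment with probability $2^{-d}$, independently of the table. In both cases, the query is not almost certain.
\end{proof}

Over the empty ABox, the almost certain modal-free subsumptions are thus the inequalities valid in distributive lattices. Deciding these is coNP-complete \cite{BHR}, whereas certain subsumption is decidable in polynomial time \cite{MW}.

We now turn to arbitrary knowledge bases, which may have no distributive model at all.

\begin{theorem}\label{th:defect}
Let $r\ge2$. Let $\mathcal K$ be a knowledge base, with an arbitrary TBox, that has a model with at most $p$ objects and at most $p$ features. Then almost all models of $\mathcal K$ on $[2n]$ have defect less than $70(2p+d+1)$.
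\end{theorem}
\begin{proof}
Adding an individual that is related to every individual of the other sort, by $I$ and by all modal roles, changes neither the lattice nor its operators. So $\mathcal K$ has a model $\mathcal M$ on $[2p]$.

On the other $2w=2n-2p$ individuals, take any enriched Kripke context in which every world has a successor for each box role. Almost all enriched Kripke contexts have this property. Form the sum of the two contexts, and let every modal role contain all pairs of the appropriate sorts that cross between the parts. These roles are compatible, and the modal operators act on the product lattice coordinatewise.

Interpret the names as in $\mathcal M$. Interpret each atomic concept as in $\mathcal M$ in the first coordinate, and as the empty set of worlds in the second. By induction, every concept expression is empty in the second coordinate. Thus the TBox and the ABox both hold, and $\mathcal K$ has at least
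\[
(1-o(1))\frac{(2w)!}{w!}\,2^{rw^2}=Z\,2^{-2rpn+o(n)}
\]
models on $[2n]$.

Put $j=2p+d+1$. By Corollary~\ref{cor:tail}, at most $Z\,2^{(d-2(r-1)j)n+o(n)}$ interpretations have $c\le2^{n-j}$. Since $2(r-1)j\ge rj>2rp+d$, almost all models have $c>2^{n-j}$. By Lemma~\ref{lem:stab}, their defect is less than $70j$.
\end{proof}

Every consistent ABox has a model of size polynomial in the ABox \cite{berg,MW}. For ABoxes, the bound on the defect is therefore polynomial in the size of the ABox and in $d$.

\section{Examples}\label{sec:ex}
In this section, we illustrate the results, starting with the vocabulary of the movie example in \cite[Section 4]{MW}. It has four modal roles, and atomic concepts $IM$, $GM$ and $FM$ for Italian, German and French movies.

\runin{An almost certain answer that is not certain.} Let
\[
\mathcal A=\{a:IM,\ a:GM\vee FM\},\qquad q=a:(GM\wedge IM)\vee(FM\wedge IM).
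\]
The query is not certain: interpret the three concepts as the atoms of $M_3$, with $a$ generating $IM$. By Theorem~\ref{th:answers}, it is almost certain. The roles cause this although they occur in neither $\mathcal A$ nor $q$.

\runin{A knowledge base with no distributive model.} The ABox $\mathcal A\cup\{\neg q\}$ has only non-distributive models, for the same reason as the knowledge base in \cite{MW}. It has a model with three objects and three features. By Theorem~\ref{th:defect}, almost all its models become Kripke contexts after the removal of a number of individuals that does not grow with $n$.

\runin{The most common way to fail distributivity.} Theorem~\ref{th:two} gives the following bases for the exponential decay in $n$.
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
modal roles & not Kripke & not distributive\\
\hline
2 & $(3/4)^4\approx0.316$ & $1/4$\\
3 & $(3/4)^6\approx0.178$ & $1/16$\\
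4 & $(3/4)^8\approx0.100$ & $(5/8)^8\approx0.023$\\
\hline
\end{tabular}
\end{center}
For two or three roles, the rate in the last column is attained by adding one random object and one random feature to a Kripke context. From four roles on, it is attained by adding a direct factor $M_3$.

\runin{Exponentially many features.} Some bound on $m$ is necessary in Theorem~\ref{th:rect}. Let $m=\lceil2^{3n/4}\rceil$. By union bounds, in almost all contexts every set of at most $0.6n$ objects is an extent, and no feature has degree $1$ in the graph. Such a context is not distributive. Indeed, the singletons are atoms, so distributivity would make $A\setminus\{a\}$ an extent, and this requires a feature of degree $1$.

Now take $K\subseteq A\times A$ with all rows $K[a]$ and all columns of size between $0.4n$ and $0.6n$. The relation with rows $K[a]^\uparrow$ is compatible, because each of its columns is $A$ or has at most $0.6n$ elements. Distinct $K$ give distinct relations. So $b\ge(1-o(1))2^{n^2}$, which is asymptotically the maximum in \eqref{eq:basic}. For every fixed $r$, almost all enriched contexts of this shape are therefore non-distributive.

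\section{Conclusion and future work}\label{sec:concl}
We have counted labelled enriched formal contexts by their number of individuals. One modal role leaves the typical concept lattice non-distributive, and a second makes it Boolean. With two or more roles and even size, a knowledge base with a finite model can force only a bounded defect in its typical models. Three questions remain open.

\runin{The typical structure with one role.} Our bounds place $\log E_1(N)-N^2/4$ between $(1/2-o(1))N\log^2N$ and $O(N\log^3N)$. We conjecture that the lower bound is sharp.

\runin{Queries with modal operators.} An assertion such as $a:[R_\Box]C$ can be exponentially unlikely, so the proof of Theorem~\ref{th:answers} does not cover it. We do not know whether limiting proportions exist for all ABoxes, or whether almost certainty is decidable.

\runin{Unbalanced contexts.} For $r\ge2$, the typical lattice is Boolean when $m\ge n$ is polynomial in $n$, and non-distributive when $m=\lceil2^{3n/4}\rceil$. It would be interesting to locate the transition.

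\appendix
\section{Proof of Theorem \ref{th:rect}}\label{app}
Put $N=n+m$, so that $\log N=O(\log n)$. Write $(m)_n=m!/(m-n)!$ and $Z'=(m)_n2^{nm+n^2}$. The \emph{weight} of a family of contexts is the sum of $b^2$ over the family. We call a family \emph{negligible} if its weight is at most $2^{-\Omega(n)}Z'$.

If $\mu=n$, then every set of objects is an extent and $b=2^{n^2}$. Choose an induced matching covering $A$, and give the other features any neighbourhoods that are not singletons. This yields $(m)_n(2^n-n)^{m-n}$ distinct contexts, of weight $(1-o(1))Z'$. Since always $b^r\le2^{(r-2)n^2}b^2$, with equality when $\mu=n$, it suffices to show that the contexts with $\mu<n$ are negligible.

\runin{Step 1: a large induced matching.} Let $k\le n$ be the largest integer such that at least $k$ features have saving at least $k$. We claim that $c\le N^t2^k$. A fingerprint with fewer than $t$ elements belongs to only one intent. Consider a fingerprint $F$ with $t$ elements and largest saving $\sigma$. If $\sigma\le k$, then $|F^\downarrow|\le k$ by Lemma~\ref{lem:saving}. If $\sigma>k$, then the rest of the intent lies among the at most $k$ features of saving greater than $k$. In both cases, at most $2^k$ intents have fingerprint $F$. This proves the claim.

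By Lemma~\ref{lem:saving} and Markov's inequality, at most $2^{nm}m^k(4N^t)^k2^{-k^2}$ contexts have a given value of $k$. Since $b^2\le c^{2n}$, their weight is at most
\[
2^{nm+n^2-(n-k)^2+O(n\log^3n)}.
\]
So the contexts with $k<n-n^{0.6}$ are negligible. There are at most $2^{nm-n^2+O(n^{1.6})}$ others, so those with $c<2^{n-n^{0.7}}$ are negligible as well.

Call a feature \emph{small} if its degree is at most $n^{0.8}$, and put $\ell=\lceil n+n^{0.9}\rceil$. At most $m^\ell N^{\ell n^{0.8}}2^{n(m-\ell)}$ contexts have $\ell$ or more small features. Since $b^2\le2^{2n^2}$, these are also negligible.

Consider any remaining context. At most $m2^{n-n^{0.8}}\le c/2$ concepts contain a feature that is not small. So the subgraph induced by $A$ and the small features has at least $2^{n-n^{0.7}-1}$ maximal independent sets. It has at most $2n+n^{0.9}$ vertices. Lemma~\ref{lem:stab} now gives $j:=n-\mu=O(n^{0.9})$.

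\runin{Step 2: individuals with few matched neighbours.} Fix a largest induced matching $M$. Choose a constant $0<\delta<1/2$ such that, for large $n$, an $n$-set has at most $2^{n/100}$ subsets of size at most $\delta n$. Call an individual outside $M$ \emph{dense} if it has more than $\delta n$ neighbours in $M$, and \emph{sparse} otherwise. Let $z$ be the number of sparse individuals.

There are at most $n^j(m)_n$ choices for $M$. So the number of contexts with given $j$ and $z$ is at most
\begin{equation}\label{eq:rect}
n^j(m)_n\,2^{nm-\mu^2}\bigl(N2^{n/100-\mu}\bigr)^z.
\end{equation}
Their weight is at most $Z'2^{O(n^{1.9})-zn/2}$. Hence we may assume that $z\le n^{0.95}$.

Call a concept \emph{irregular} if it contains a dense individual. At most $m2^{(1-\delta)n}$ concepts contain a dense feature. At most $n2^{\mu+z-\delta n}$ contain a dense object and no dense feature. So there are at most $2^{(1-\delta/2)n}\le c/n$ irregular concepts. Applying Lemma~\ref{lem:stab} to the graph without the dense individuals, we get
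\[
c\le(1+2/n)\,2^\mu(7/5)^z,\qquad b\le c^n\le e^2\,2^{n\mu}(7/5)^{zn}.
\]
Since $2\log(7/5)<0.971$, it follows from \eqref{eq:rect} that the weight for given $j$ and $z$ is at most
\begin{equation}\label{eq:weight}
e^4Z'\,n^j2^{-j^2}\,2^{-zn/100}.
\end{equation}
As $\sum_jn^j2^{-j^2}=2^{O(\log^2n)}$, the contexts with $z\ge1$ are negligible.

\runin{Step 3: a dense object.} It remains to treat $z=0$ and $j\ge1$. Then all unmatched individuals are dense, and one of them is an object $a$. We show that $b\le2^{n\mu-\Omega(n)}$. This improves \eqref{eq:weight} by a factor $2^{-\Omega(n)}$, which is enough.

Call a row or column irregular if its concept is irregular. A row that is not irregular contains only matched features. Put $\gamma=\delta^2/4$, and divide the compatible relations into three groups.
\begin{enumerate}
\item At least $\gamma n$ rows are irregular. Choosing the set of irregular rows and then all rows, we get at most $2^n2^{n^2-\gamma\delta n^2/2}$ relations.
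\item Fewer than $\gamma n$ rows are irregular, and row $a$ contains more than $\delta n$ matched features. The columns of these features contain $a$, so they are irregular. The relation is determined by its irregular rows and the columns of the matched features. The irregular rows can be chosen in at most $2^n2^{\gamma n^2}$ ways, and these columns in at most $2^n2^{n^2-\delta^2n^2/2}$ ways.
\item Row $a$ contains at most $\delta n$ matched features. There are at most $2^{(1-\delta/2)n}+2^{n/100}\le c\,2^{-\Omega(n)}$ choices for this row. So there are at most $c^n2^{-\Omega(n)}\le2^{n\mu-\Omega(n)}$ relations.
\end{enumerate}
The first two groups have size $2^{n^2-\Omega(n^2)}$, while $n\mu=n^2-o(n^2)$. Hence $b\le2^{n\mu-\Omega(n)}$, as required.\qed

\end{document}
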